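\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\DeclareMathOperator{\Lop}{L}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

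\begin{document}

\title{A Short Convergence Proof for Guiding Vector Fields Along Closed Curves on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully actuated robot can be steered along a loop of poses by a vector field built from its distance to the loop. Bartelt, Pimenta, Yao and Gon\c{c}alves constructed such a field on connected matrix Lie groups carrying a left-invariant, chainable and locally linear distance. Their main theorem states that the state converges to the curve or to a singular set, that arbitrarily small inputs suffice to leave the singular set for good, and that the curve is traversed. We give a simpler proof of all three statements, under the conventions on which the original argument tacitly relies: the curve, which is simple and regular, is closed and continuously differentiable, and the distance is continuous. Two short lemmas replace six auxiliary results. One compares the state with a point that slides along the curve, and the other shows that a small step makes uniform progress toward the curve. The proof uses no optimality condition, no orthogonality relation and no derivative of the nearest point. It also does without a positive gap between the curve and the singular set, which the original proof uses and which can fail even for a circle.
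\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a manipulator polishes a rim, or an omnidirectional drone circles a structure, the task is a closed curve in the group $\mathrm{SE}(3)$ of rigid motions. Usually the shape of the motion matters more than its timing. Guiding vector fields suit such tasks: they assign to each configuration a velocity that both approaches the curve and advances along it.

For parametric curves in Euclidean space, Rezende, Gon\c{c}alves and Pimenta \cite{Rezende2022} built such a field from the nearest point of the curve. Bartelt, Pimenta, Yao and Gon\c{c}alves \cite{Bartelt2026} (see also \cite{Bartelt2025}) carried the construction to connected matrix Lie groups. They identified three properties of the distance that make it work: \emph{left-invariance}, \emph{chainability} and \emph{local linearity}. Their convergence theorem \cite[Thm.~3.17]{Bartelt2026} is the subject of this paper.

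Later work has sped up the nearest-point computation \cite{Goncalves2026a} and smoothed the Euclidean field \cite{Goncalves2026b}. A related field on Riemannian manifolds and Lie groups is studied in \cite{Bakker2026}, where, as in \cite{Rezende2022,Bartelt2026}, the two components are shown to be orthogonal. We know of no proof of the theorem that takes a route different from that of \cite{Bartelt2026}.

Our proof rests on two observations. First, the distance to the curve is at most the distance to any one of its points, so there is no need to follow the nearest one. If we let a point slide along the curve at the rate given by the tangent gain, left-invariance cancels the tangent component. Second, chainability turns a step of fixed size into a fixed decrease of the distance. This bounds both the trajectories and the number of escape maneuvers.

The tools are classical. Bounding a minimum by one competitor is the easy half of Danskin's argument \cite{Danskin1966}. A sliding point is known in path following as a virtual target \cite{Soetanto2003}, and cancelling a feedforward term in a group error is standard in geometric tracking \cite{Bullo1999}. The stepping argument is adapted from the Hopf--Rinow theorem \cite[Sec.~2.5]{Burago2001}, and the passage to the limit is of LaSalle type \cite{Rouche1977}. Our proof that the normal component does not vanish shortens that of \cite[Lem.~3.15]{Bartelt2026}.

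For a closed, continuously differentiable curve and a continuous distance (see Remark~\ref{rem:conventions}), this paper contributes: (1) a complete proof of the theorem from two lemmas; (2) an escape policy made of finitely many pulses of arbitrarily small amplitude and duration; and (3) an example in which the singular set comes arbitrarily close to the curve, a case that our proof covers and the original one does not.

Section~\ref{sec:prelim} fixes notation and recalls the original argument. Section~\ref{sec:main} contains the definitions, the proof and two examples. Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}
The identity matrix is $\bI$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A set $\mathcal{A}$ has closure $\overline{\mathcal{A}}$ and boundary $\partial\mathcal{A}$. Products and inverses of sets of matrices are taken elementwise. A function \emph{converges to} $\mathcal{A}$ if its Frobenius distance to $\mathcal{A}$ tends to zero.

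We use two textbook facts. By \emph{Peano's theorem}, a continuous vector field on an open set has a local integral curve from every point \cite[Ch.~II]{Hartman2002}. By \emph{Dini's criterion}, a continuous function $f$ on an interval is non-increasing if $\limsup_{\tau\to0^+}(f(t+\tau)-f(t))/\tau\le0$ at every interior point $t$ \cite[App.~I]{Rouche1977}.

\subsection{Review of the original proof}
In the notation recalled below, the argument of \cite{Bartelt2026} has four steps.
\begin{enumerate}[label=\textbf{S\arabic*},noitemsep]
\item An optimality condition for the nearest parameter $s^*$, and a chain rule involving $ds^*/dt$, give the derivative of the distance $D$ (Lemmas~3.5 and~3.6 there).
\item The normal and tangent components are orthogonal (Proposition~3.10).
\item The normal term is nonzero off the curve and tends to zero at the curve (Lemmas~3.15 and~3.16).
\item $D$ has no local minimum off the curve (Proposition~3.13). Escape maneuvers then push $D$ below its least value on the singular set $\cP$.
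\end{enumerate}
Step \textbf{S4} also needs a uniform decrease per maneuver, which is asserted without proof, and the inequality $\inf_{\cP}D>0$, which can fail (Example~\ref{ex:gap}). We use none of these results. Lemma~\ref{lem:descent} takes the place of \textbf{S1}--\textbf{S3}, and Lemma~\ref{lem:step} that of \textbf{S4}.

\subsection{Derivatives on Lie groups}
Let $G$ be a connected matrix Lie group of dimension $m$, and let $\cS$ be a linear isomorphism from $\mathbb{R}^m$ onto its Lie algebra. The \emph{twist} of a differentiable curve $\bZ$ in $G$ is $\Xi[\bZ]\triangleq\cS^{-1}(\bZ'\bZ^{-1})$. As in \cite[Def.~2.7]{Bartelt2026}, a function $f:G\to\mathbb{R}$ is \emph{differentiable} at a point if its first derivatives exist near that point and are continuous at it. The row vector $\Lop[f]$ is then given by
\[
\Lop[f](\bH)\bzeta=\frac{d}{d\tau}f\bigl(\exp(\tau\cS(\bzeta))\bH\bigr)\Big|_{\tau=0},
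\]
and the ordinary chain rule reads $(f\circ\bZ)'=\Lop[f](\bZ)\,\Xi[\bZ]$. For a function of $(\bV,\bW)$, the operator $\Lop_{\bV}$ acts on the first argument.

\section{Convergence in Matrix Lie Groups}\label{sec:main}

The system has state $\bH\in G$, input $\bxi\in\mathbb{R}^m$ and dynamics
\begin{equation}\label{eq:system}
\dot{\bH}=\cS(\bxi)\bH .
\end{equation}
The next three definitions follow \cite{Bartelt2026}.

\begin{definition}[Target curve]\label{def:curve}
The curve $\cC$ is the image of an injective, continuously differentiable map $\bH_d:\mathbb{R}/\mathbb{Z}\to G$ that is \emph{proper}, meaning that $\Xi[\bH_d]$ never vanishes.\hfill$\square$
\end{definition}

\begin{definition}[Distances]\label{def:distance}
The function $\Dh:G\times G\to[0,\infty)$ is continuous and vanishes exactly when its arguments agree. Any $\bV,\bW\in G$ are joined by a differentiable path $\Phi_\sigma$, $\sigma\in[0,1]$, with $\Phi_0=\bV$ and $\Phi_1=\bW$, and $\Dh$ is
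\begin{enumerate}[label=(\alph*),noitemsep]
\item \emph{left-invariant}: $\Dh(\bX\bV,\bX\bW)=\Dh(\bV,\bW)$ for $\bX\in G$;
\item \emph{chainable}: $\Dh(\bV,\bW)=\Dh(\bV,\Phi_\sigma)+\Dh(\Phi_\sigma,\bW)$ for all $\sigma$;
\item \emph{locally linear}: if $\bV\ne\bW$, then $\Dh(\bV,\Phi_\sigma)/\sigma$ has a finite positive limit as $\sigma\to0^+$.
\end{enumerate}
The distance to the curve is the continuous function
\begin{equation}\label{eq:D}
D(\bH)\triangleq\min_s\Dh\bigl(\bH,\bH_d(s)\bigr).
\end{equation}
When the minimizer is unique, it is denoted by $s^*=s^*(\bH)$. The \emph{singular set} $\cP$ consists of those $\bH\notin\cC$ for which the minimizer is not unique, or $\Dh$ is not differentiable at $(\bH,\bH_d(s^*))$. We write $\cR\triangleq G\setminus(\cC\cup\cP)$.\hfill$\square$
\end{definition}

Neither symmetry nor the triangle inequality is assumed. Since $\Dh(\bV,\bW)=\Dh(\bW^{-1}\bV,\bI)$, differentiability in $\bV$ and joint differentiability are the same. The minimizer is unique on $\cC$, so $s^*$ is defined on all of $G\setminus\cP$.

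\begin{definition}[Vector field]\label{def:field}
Let $k_N,k_T:G\to\mathbb{R}$ be continuous, with $k_T>0$ everywhere, $k_N=0$ on $\cC$ and $k_N>0$ elsewhere. On $G\setminus\cP$, set
\[
\Psi\triangleq k_N\bxi_N+k_T\bxi_T .
\]
The tangent component is $\bxi_T(\bH)\triangleq\Xi[\bH_d](s^*)$. The normal component is $\bxi_N(\bH)\triangleq-\Lop_{\bV}[\Dh](\bH,\bH_d(s^*))^\top$ on $\cR$, and is taken to be zero on $\cC$, where its gain vanishes.\hfill$\square$
\end{definition}

\begin{remark}\label{rem:conventions}
We have made two conventions of \cite{Bartelt2026} explicit. The first is that the curve is closed and continuously differentiable. The parameter interval there is $[0,1]$, but every minimizer is treated as an interior point, and the theorem is false for arcs (Example~\ref{ex:arc}). The follow-up \cite[Sec.~II-C]{Goncalves2026a} describes the curve as we do. The second is that $\Dh$ is continuous. This is not listed in \cite[Def.~3.2]{Bartelt2026}, but it underlies taking the minimum in \eqref{eq:D} and using $D$ as a Lyapunov function. On the other hand, we have omitted all the differentiability requirements of that definition, because we do not need them.
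\end{remark}

Since $\Psi$ is undefined on $\cP$, we must say what a closed-loop solution is.

\begin{definition}[Trajectories]
A \emph{trajectory} is a locally absolutely continuous map $\bH:[0,T)\to G\setminus\cP$, with $0<T\le\infty$, that satisfies \eqref{eq:system} with $\bxi=\Psi(\bH)$ almost everywhere. It is \emph{maximal} if it cannot be prolonged. We denote by $\cP^\dagger$ the set of points from which no trajectory starts.\hfill$\square$
\end{definition}

Every trajectory extends to a maximal one, and uniqueness is not assumed. Clearly $\cP\subseteq\cP^\dagger$. The two sets are equal if the closed loop can be solved from every point outside $\cP$, as \cite{Bartelt2026} takes for granted. Working with $\cP^\dagger$ spares us that assumption.

\subsection{Comparison with a sliding point}
Let $w\triangleq k_N\|\bxi_N\|^2$.

\begin{lemma}\label{lem:descent}
On $\cR$, the functions $\Psi$ and $w$ are continuous and $w>0$. Along every trajectory, for $0\le a\le b<T$,
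\begin{equation}\label{eq:descent}
D(\bH(b))+\int_a^b w(\bH(t))\,dt\le D(\bH(a)).
\end{equation}
\end{lemma}

\begin{proof}
If $\bH_j\to\bH$ in $\cR$, every accumulation point of $s^*(\bH_j)$ is a minimizer for $\bH$, and so equals $s^*(\bH)$. Thus $s^*$, $\Psi$ and $w$ are continuous on $\cR$. On the path from $\bH\in\cR$ to $\bW=\bH_d(s^*)$, the function
\[
\Dh(\Phi_\sigma,\bW)=D(\bH)-\Dh(\bH,\Phi_\sigma)
\]
has a negative derivative at $\sigma=0$, by local linearity. This derivative is $-\bxi_N^\top\Xi[\Phi](0)$, so $w(\bH)>0$.

Now fix a time $t$ with $\bH(t)\notin\cC$. Near $t$ the trajectory lies in $\cR$, so it is continuously differentiable there. With $s^*$, the gains and the components frozen at $\bH(t)$, put
\[
\bY(\tau)\triangleq\bH_d(s^*+k_T\tau),\quad
\bZ(\tau)\triangleq\bY(0)\bY(\tau)^{-1}\bH(t+\tau).
\]
As $\bY(\tau)\in\cC$ and $\Dh$ is left-invariant,
\begin{equation}\label{eq:compare}
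D(\bH(t+\tau))\le\Dh\bigl(\bH(t+\tau),\bY(\tau)\bigr)=\Dh\bigl(\bZ(\tau),\bY(0)\bigr),
\end{equation}
with equality at $\tau=0$. By the product rule,
\[
\Xi[\bZ](0)=\Psi-k_T\bxi_T=k_N\bxi_N,
\]
so the right-hand side of \eqref{eq:compare} has derivative $-w(\bH(t))$ at $\tau=0$. Dini's criterion, applied to $D+\int w$, gives \eqref{eq:descent} on any interval of time spent off $\cC$, and by continuity up to its endpoints. In particular, $D$ cannot rise from zero. Hence $D$ and $w$ both vanish from the first visit to $\cC$ onward, and \eqref{eq:descent} holds in general.
\end{proof}

\subsection{Uniform progress in small steps}

\begin{lemma}\label{lem:step}
For each compact neighborhood $\cK$ of $\bI$ in $G$ there is $\delta>0$ such that every $\bH\in G$ has a point $\bH^+\in\bH\cK$ with
\begin{equation}\label{eq:step}
D(\bH^+)\le\max\{D(\bH)-\delta,\,0\}.
\end{equation}
Moreover, the sublevel sets of $D$ are compact.
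\end{lemma}

\begin{proof}
The compact set $\partial\cK$ does not contain $\bI$, so $\Dh(\bI,\cdot)\ge\delta$ on it for some $\delta>0$. Let $\bW\in\cC$ be a nearest point to $\bH$. If $\bW\in\bH\cK$, take $\bH^+=\bW$. Otherwise the path from $\bH$ to $\bW$ meets $\bH\,\partial\cK$ at some point $\bH^+$, and chainability and left-invariance give
\[
D(\bH^+)\le\Dh(\bH^+,\bW)=D(\bH)-\Dh(\bH,\bH^+)\le D(\bH)-\delta .
\]
If $D(\bH)\le N\delta$, then $N$ such steps lead from $\bH$ to $\cC$. Every sublevel set is therefore a closed subset of one of the compact sets $\cC(\cK^{-1})^N$.
\end{proof}

\subsection{Convergence results}
A \emph{pulse} is a constant input held for a fixed time. Like the maneuvers of \cite{Bartelt2026}, it briefly overrides the feedback.

\begin{theorem}[{\cite[Thm.~3.17]{Bartelt2026}}]\label{thm:main}
Let the closed curve $\cC$, the continuous distance $\Dh$ and the field $\Psi$ be as in Definitions~\ref{def:curve}--\ref{def:field}. Then:
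\begin{enumerate}[label=(\roman*)]
\item Every maximal trajectory converges to $\cC$ or to $\cP$ as $t\to T$.
\item The set $\cP$ is escapable. For every $\varepsilon>0$ there is a policy that follows $\Psi$, except that a visit to $\cP^\dagger\supseteq\cP$ starts a pulse of norm at most $\varepsilon$ and duration $\varepsilon$ if none is in progress, with the following property. From any initial state, the motion exists for all $t\ge0$, contains finitely many pulses, and satisfies $\bH(t)\notin\cP$ for all $t\ge t'$, for some finite $t'$.
\item Along every trajectory, $\|k_T\bxi_T\|$ is bounded away from zero. A trajectory that meets $\cC$ remains there and advances with $ds^*/dt=k_T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Peano's theorem, a trajectory starts from each point outside $\cC\cup\overline{\cP}$. One also starts from each point of $\cC$, namely $\bH_d(s(t))$ with $\dot s=k_T(\bH_d(s))$. Hence $\cP^\dagger\subseteq\overline{\cP}\setminus\cC$.

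By the two lemmas, a trajectory stays in the compact set $\Omega\triangleq\{D\le D(\bH(0))\}$, and $w$ is integrable along it. Suppose it is maximal and $T<\infty$. Since $\|k_N\bxi_N\|\le k_N+w$, it has finite length, and so has a limit as $t\to T$. By maximality, no trajectory starts from that limit. Thus \emph{a maximal trajectory either lasts forever or ends at a point of $\cP^\dagger$.}

\textbf{Statement (i):} Only the case $T=\infty$ remains. The distance $D(\bH(t))$ decreases to some $c\ge0$. If $c=0$, all accumulation points lie in $\cC$, and the trajectory converges to $\cC$ because $\Omega$ is compact.

Let $c>0$, and suppose that $\bH(t_j)\to\bX\notin\overline{\cP}$ with $t_j\to\infty$. Since $D(\bX)=c$, the point $\bX$ has a compact neighborhood $\mathcal{B}\subset\cR$. On $\mathcal{B}$ the speed is bounded and $w\ge w_0>0$. So there is $\tau>0$ such that the state stays in $\mathcal{B}$ during $[t_j,t_j+\tau]$ for all large $j$. By \eqref{eq:descent}, $c+w_0\tau\le D(\bH(t_j))\to c$, a contradiction. All accumulation points therefore lie in $\overline{\cP}$, and the trajectory converges to $\cP$.

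\textbf{Statement (ii):} The set $\mathcal{U}\triangleq\{\exp(\varepsilon\cS(\bzeta)):\|\bzeta\|\le\varepsilon\}$ is a neighborhood of $\bI$, and an allowed pulse can take $\bH$ to any point of $\mathcal{U}\bH$. For each integer $r\ge1$, compactness of $\{D\le r\}$ gives a compact neighborhood $\cK_r$ of $\bI$ such that $\bH\cK_r\bH^{-1}\subseteq\mathcal{U}$ whenever $D(\bH)\le r$. To each $\bH\notin\cC$ we assign a pulse that leads to the point $\bH^+$ of Lemma~\ref{lem:step}, with $\cK=\cK_{\lceil D(\bH)\rceil}$.

The motion is then a sequence of phases: a pulse if the state is in $\cP^\dagger$, and a maximal trajectory otherwise. No phase ends with a larger $D$ than it began with. So only finitely many $r$ occur, and \eqref{eq:step} holds for all pulses with a single $\delta>0$. Pulses start only where $D>0$, so there are at most $\lceil D(\bH(0))/\delta\rceil$ of them. Every trajectory of finite duration is followed by a pulse. Hence some phase, beginning at a finite time $t'$, is a trajectory that lasts forever, and it never meets $\cP$.

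\textbf{Statement (iii):} The continuous positive functions $k_T$ on $\Omega$ and $\|\Xi[\bH_d]\|$ on $\mathbb{R}/\mathbb{Z}$ have positive minima. By \eqref{eq:descent}, a trajectory cannot leave $\cC$. On $\cC$ we have $\bH=\bH_d(s^*)$, and \eqref{eq:system} reads $\dot{\bH}=k_T\bH_d'(s^*)$. Since $\bH_d$ is an embedding, $ds^*/dt=k_T$.
\end{proof}

Statement (ii) leaves open that the state approaches $\cP$ without touching it. Starting the pulses slightly earlier rules this out, unless the state reaches $\cC$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, fix $\eta>0$ and start a pulse whenever none is in progress and the state is off $\cC$ and at Frobenius distance at most $\eta$ from $\cP$. Then, from every initial state, finitely many pulses occur and the state converges to $\cC$.
\end{corollary}

\begin{proof}
The count of pulses is unchanged. The final trajectory either meets $\cC$ and stays there, or keeps a distance greater than $\eta$ from $\cP$. In the second case it converges to $\cC$ by (i).
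\end{proof}

\subsection{Two examples in Euclidean space}
Identify the group of planar translations with $\mathbb{R}^2$, so that \eqref{eq:system} is a single integrator. Any norm that is continuously differentiable away from the origin gives a distance admissible both here and in \cite{Bartelt2026}, with straight segments as paths.

\begin{example}[The theorem fails for arcs]\label{ex:arc}
Take the Euclidean norm, the segment $\{(s,0):0\le s\le1\}$, and the gains $k_T=1$ and $k_N=D$. Nearest points are unique, so $\cP=\emptyset$. At $(2,0)$ we have $D=1$, $\bxi_N=(-1,0)$ and $\bxi_T=(1,0)$. This point is an equilibrium outside $\cC\cup\cP$, contrary to (i).
\end{example}

\begin{example}[No gap between $\cC$ and $\cP$]\label{ex:gap}
Take the $\ell_4$ norm and the circle $(\sin\theta,\cos\theta)$. For $0<y<1$, the fourth power of the distance from $(0,y)$ to the point with angle $\theta$ is
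\[
\sin^4\theta+(\cos\theta-y)^4=(1-y)^4-2(1-y)^3\theta^2+O(\theta^4).
\]
So $\theta=0$ is not a minimizer. Neither is $\theta=\pi$, where the value is $(1+y)^4$. The minimizers therefore come in distinct pairs $\pm\theta$, and $(0,y)\in\cP$. Since $D(0,y)\le1-y$, we obtain $\inf_{\cP}D=0$. Step \textbf{S4} cannot be carried out here, whereas Theorem~\ref{thm:main} applies.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For closed, continuously differentiable curves and continuous distances, we have derived the convergence theorem of \cite{Bartelt2026} from two inequalities. The comparison \eqref{eq:compare} removes the tangent component from the analysis. The step \eqref{eq:step} confines the state to a compact set and limits the number of escape pulses. Since \eqref{eq:compare} asks only for a point of the curve that moves with the feedforward twist, a natural next question is whether the same argument handles curves that vary in time.

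\end{document}
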